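# Trading against the Crowd: A Sharp Threshold for Price Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the liquidation game of Neuman and Voß, $N$ agents use the transient price distortion as a trading signal. We ask whether an outsider can profit by fabricating this signal. The outsider's orders are hidden in Brownian noise flow, and the agents play their open-loop Nash equilibrium. We find an explicit critical number $N_*$, which depends only on the impact, the resilience and the inventory penalties. If $N\ge N_*$, and in particular in the mean field game, no price manipulation exists for any horizon or slippage cost. If $N<N_*$, price manipulation exists on every horizon once slippage is small enough. When the terminal penalty is at least half the impact coefficient, three agents always exclude manipulation, whereas two may not. We also prove that the full game, in which the agents correctly anticipate a deterministic schedule of the outsider, has an equilibrium if and only if there is no price manipulation.

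**Mathematics Subject Classification (2020):** 91A15, 91A16, 91G15, 49N10

**JEL Classification:** C73, G11, G14

**Keywords:** crowding, price manipulation, transient price impact, liquidation games, mean field games

## 1 Introduction

A basic requirement on a price impact model is that a trader cannot earn money from her own impact by a round trip. This condition of *no price manipulation* goes back to Huberman and Stanzl [10] and Gatheral [9]. Linear impact with exponential decay satisfies it, provided that the other market participants do not react.

In the model of Neuman and Voß [14] they do react. There, $N$ agents liquidate under a common exponentially decaying impact. Their equilibrium trading speed is a feedback on the price distortion, which [14] interprets as an endogenous signal. But anyone who trades can move this signal. We therefore ask whether the market remains free of manipulation once the crowd's equilibrium reaction is included.

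We add to the game of [14] a trader whose orders are pooled with noise orders, as in Kyle [11]. Let $\kappa\gamma$ be the impact coefficient, $\rho$ the resilience, and $\phi,\varrho$ the running and terminal inventory penalties. Theorem 3.1 shows that manipulation is impossible at every level of slippage if and only if
$$
N\ \ge\ N_*\triangleq\frac{\rho\varrho\,(4\varrho+\kappa\gamma)}{2\rho\varrho^2+\phi\,(2\varrho+\kappa\gamma)}. \tag{1.1}
$$
For $\phi=0$ this reads $N\ge 2+\kappa\gamma/(2\varrho)$. The financial conclusions are the following.

**(i)** *Competition protects the market. If $\varrho\ge\kappa\gamma/2$, three or more agents can never be manipulated. One or two can be, if $\phi$ and the slippage are small.*

**(ii)** *Manipulation relies on concealment and on the deadline. A correctly anticipated schedule never gains from its own impact. If $\phi>0$, every manipulation must trade in a final window whose length does not depend on the slippage or the horizon.*

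**(iii)** *Knowing that the outsider is present does not help. Whenever manipulation is possible, there is no equilibrium in which she follows a deterministic schedule.*

We now describe the closest earlier work. Liquidation games with transient impact were solved by Strehle [16], Campbell and Nutz [5], Fu, Horst and Xia [8] and, for general propagators, Abi Jaber, Neuman and Voß [1]. These are open-loop games, so a player who deviates does not change the trades of the others. Round trips may be profitable there because other players have positions to unwind. The round trips constructed below are profitable even if all initial positions are zero and the unaffected price is a martingale.

Schöneborn and Schied [15] compare secret and announced liquidation. Moallemi, Park and Van Roy [13] study a hidden trader who faces one learning arbitrageur, in discrete time with permanent impact. They compute equilibria numerically, with the hidden trader's second order condition as a hypothesis. Our model has no uncertainty about her position, and we determine exactly when the corresponding condition holds at all levels of slippage.

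Conditions for no manipulation are known when depth varies exogenously, see Fruth, Schöneborn and Urusov [7] and Alfonsi and Infante Acevedo [3], and when other traders' orders follow a Hawkes process, see Alfonsi and Blanc [2]. Impact kernels have been derived from equilibrium by Cordoni and Lillo [6], Leclère and Rosenbaum [12] and Bonart [4]. We are not aware of an earlier result that decides whether the equilibrium response of the game in [14] admits manipulation, even for $N=1$ or in the mean field limit.

The difficulty is that this response is not a convolution. It is governed by a nonsymmetric Riccati system, whose explicit solution involves the roots of a quartic. We use the storage function method of Willems [17]. The new step is a scalar combination of the Riccati coefficients that obeys a maximum principle under (1.1) and yields the storage function.

**Structure of the paper.** Section 2 introduces the model and computes the crowd's response. Section 3 contains the main results, and Section 4 illustrates them. Sections 5–8 contain the proofs.

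## 2 A Game with a Hidden Trader

### 2.1 Model Setup

Fix constants $T,\lambda,\kappa,\gamma,\rho,\varrho,\eta,\varsigma>0$ and $\phi\ge0$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2([0,T])$. The unaffected price $P$ is a càdlàg adapted process on a filtered space $(\Omega',\mathbb F',\mathbb P')$ with $E[\sup_tP_t^2]<\infty$. It may contain a predictive signal, as in [14].

Let $\Xi$ be the second coordinate on $\Omega'\times C([0,T])$. It represents the cumulative sales from outside the crowd. For a schedule $q\in L^2$ of the hidden trader, let $\mathbb P^q$ be the product measure under which
$$
\Xi_t=\int_0^tq_s\,ds+\varsigma W_t
$$
for a Brownian motion $W$. These measures are equivalent by the Cameron–Martin theorem. The agents observe the augmented filtration $\mathbb F$ generated by $\mathbb F'$ and $\Xi$.

Agent $i\in\{1,\dots,N\}$ sells at rate $u^i$ and holds $X^i_t=x^i-\int_0^tu^i_s\,ds$. Bars denote averages over the agents. The distortion and the execution price are
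$$
Y_t=e^{-\rho t}y_0+\gamma\int_0^te^{-\rho(t-s)}(\bar u_s\,ds+d\Xi_s),\qquad S_t=P_t-\kappa Y_t .
$$
The agents share a conjecture $\hat q\in L^2$ about the hidden schedule. Agent $i$ maximizes
$$
E^{\hat q}\Big[\int_0^T\big(S_tu^i_t-\lambda(u^i_t)^2-\phi(X^i_t)^2\big)dt+X^i_T(P_T-\varrho X^i_T)\Big] \tag{2.1}
$$
over the space $\mathcal A$ of $\mathbb F$-progressive processes with $E^{\hat q}\|u^i\|^2<\infty$. A *crowd equilibrium* is an open-loop Nash equilibrium for (2.1). Without $\Xi$ this is the game of [14].

We also allow $N=\infty$. In that case a representative agent with position $\bar x$ takes $Y$ as given, and her optimal rate must equal $\bar u$.

The hidden trader has to sell $x^0\in\mathbb R$ shares. She chooses a deterministic schedule in $\mathcal Q(x^0)=\{q\in L^2:\int_0^Tq_t\,dt=x^0\}$ and earns
$$
J^0(q;\hat q)=E^q\Big[\int_0^TS_tq_t\,dt\Big]-\eta\lambda\|q\|^2, \tag{2.2}
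$$
where $S$ is generated by the crowd equilibrium for $\hat q$. Thus she pays a fixed multiple $\eta$ of the agents' slippage.

**Remark 2.1.** Since $\mathbb P^q\sim\mathbb P^{\hat q}$, the equilibrium strategies determine the crowd's reaction to every $q$. We do not have to choose a feedback representation or off-equilibrium beliefs.

### 2.2 Solving for the Response of the Crowd

Set
$$
\theta=\frac1N,\qquad k=\frac{\kappa\gamma}{2\lambda},\qquad f=\frac\phi\lambda,\qquad r=\frac\varrho\lambda,\qquad \ell=(1-\theta)k .
$$
A dot denotes the derivative in $t$, and a prime the derivative in the remaining time $\tau=T-t$. Consider the Riccati system
$$
\begin{aligned}
a'&=f+\theta k\rho\alpha-(\sigma-\ell)a, & a(0)&=r,\\
b'&=k\rho(1+\theta\beta)-\rho b-(\sigma-\ell)b, & b(0)&=k,\\
\alpha'&=-\rho\alpha+\zeta a, & \alpha(0)&=0,\\
\beta'&=-2\rho\beta+\zeta b, & \beta(0)&=0,
\end{aligned} \tag{2.3}
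$$
where $\sigma=a+b$ and $\zeta=1-\alpha-\beta$.

**Lemma 2.2.** *System (2.3) has a unique solution on $[0,\infty)$. It satisfies*
$$
a>0,\qquad 0<b\le k,\qquad \alpha,\beta\ge0,\qquad 0<\zeta\le1,\qquad \sigma\ge\max\{\ell,k\zeta\}.
$$

For $q\in L^2$ define $\mathbf Kq=y$, where $x_0=y_0=0$ and
$$
\dot x=-u,\qquad \dot y=-\rho y+u+q,\qquad u_t=a(T-t)x_t-b(T-t)y_t. \tag{2.4}
$$
Here $x$ and $\gamma y$ are the changes in the crowd's average inventory and in the distortion that are caused by unexpected sales $q$. The operator $\mathbf K$ is bounded on $L^2$.

**Proposition 2.3.** *For every $N\in\mathbb N\cup\{\infty\}$ and $\hat q\in L^2$ there is a unique crowd equilibrium. There exist $y^\circ\in L^2$ and a bounded linear operator $\mathbf H$ on $L^2$, neither depending on $q$ or $\hat q$, such that*
$$
E^q[Y]=\gamma\big(y^\circ+\mathbf H\hat q+\mathbf K(q-\hat q)\big). \tag{2.5}
$$
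*Moreover, $\langle v,\mathbf Hv\rangle\ge0$ for all $v\in L^2$.*

The proofs of Lemma 2.2 and Proposition 2.3 are given in Section 5.

**Definition 2.4.** A *price manipulation* is a round trip $q\in\mathcal Q(0)$ with
$$
\mathcal C(q)\triangleq\kappa\gamma\langle q,\mathbf Kq\rangle+\eta\lambda\|q\|^2<0 .
$$

By (2.5), $-\mathcal C$ is the quadratic part of $J^0(\cdot\,;\hat q)$ for every conjecture. Suppose that $P$ is a martingale, that the initial positions and distortion vanish, and that $\hat q=0$. Then $-\mathcal C(q)$ is exactly the expected profit of the round trip, so Definition 2.4 is the notion of [10]. For a correctly anticipated schedule, $\mathbf K$ is replaced by $\mathbf H$, and no such profit is possible.

## 3 Main Results

Recall that $N_*$ was defined in (1.1).

**Theorem 3.1.** *Let $N\in\mathbb N\cup\{\infty\}$, $\kappa,\gamma,\rho,\varrho>0$ and $\phi\ge0$.*

**(i)** *If $N\ge N_*$, then for all $\lambda,T>0$ we have $\langle q,\mathbf Kq\rangle>0$ for every nonzero $q\in L^2$. In particular, there is no price manipulation.*

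**(ii)** *If $N<N_*$, then for all $T,\eta>0$ there is $\lambda_0>0$ such that a price manipulation exists for every $\lambda\in(0,\lambda_0)$.*

Part (i) is proved in Section 6 and part (ii) in Section 7. Evaluating (1.1) gives the following.

**Corollary 3.2.** *There is no price manipulation if $N\ge2+\kappa\gamma/(2\varrho)$. This covers the mean field game, and all $N\ge3$ when $\varrho\ge\kappa\gamma/2$. For $N=1$, manipulation exists for small $\lambda$ if and only if $\phi<\rho\varrho$. For $N=2$, it exists for small $\lambda$ if and only if*
$$
\phi<\frac{\rho\varrho\,\kappa\gamma}{2(2\varrho+\kappa\gamma)} .
$$

**Remark 3.3.** Since $a,b>0$, system (2.4) gives
$$
\frac{d}{dt}(|x|+|y|)\le|q|\quad\text{a.e.} \tag{3.1}
$$
Hence $|\langle q,\mathbf Kq\rangle|\le\frac T2\|q\|^2$, and there is no manipulation when $\eta\lambda\ge\kappa\gamma T/2$. Some restriction on $\lambda$ in part (ii) is therefore necessary.

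The next result shows that manipulation is an effect of the deadline. It is proved in Section 6.

**Proposition 3.4.** *Let $\phi>0$, let $N$ and $\lambda$ be arbitrary, and set*
$$
\tau_*=\frac1\rho\log\Big(1+\frac{\kappa\gamma\rho}{2N\phi}\Big).
$$
*Then $\langle q,\mathbf Kq\rangle>0$ for every nonzero $q\in L^2$ that vanishes after time $T-\tau_*$.*

Finally, we require the crowd's conjecture to be correct. We call $\hat q\in\mathcal Q(x^0)$ an *equilibrium schedule* if it maximizes $J^0(\cdot\,;\hat q)$ over $\mathcal Q(x^0)$.

**Theorem 3.5.** *For any $P$, initial positions and initial distortion, an equilibrium schedule exists if and only if there is no price manipulation. It is then unique. Consequently, an equilibrium schedule exists for every $\lambda>0$ if and only if $N\ge N_*$.*

The proof of Theorem 3.5 is given in Section 8. The theorem concerns deterministic schedules, and we make no claim about equilibria in which the hidden trader randomizes or adapts.

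## 4 Illustrations

The table lists the smallest crowd that excludes manipulation for all $\lambda$, when $\kappa=\gamma=\rho=1$.

| | $\phi=0$ | $\phi=0.01$ | $\phi=0.1$ | $\phi=1$ |
|---|---|---|---|---|
| $\varrho=0.1$ | 7 | 5 | 1 | 1 |
| $\varrho=1$ | 3 | 3 | 3 | 1 |
| $\varrho=10$ | 3 | 3 | 3 | 2 |

The parameters in [14, Section 5] are $\varrho=10$ and $\phi=0.1$, which give $N_*\approx2.03$. So two agents can be manipulated for small $\lambda$, and three never can. For two agents, $\tau_*=\log 3.5\approx1.25$.

The following heuristic explains the threshold for $N\ge2$. When $\lambda$ is small, the crowd reacts quickly and keeps $x\approx my$, where $m=b/a$. It thus supplies extra depth $m(\tau)$, and (2.4) suggests
$$
\langle q,\mathbf Kq\rangle\approx\int_0^T\Big(\rho-\frac{m'}2\Big)y^2\,d\tau
$$
when $y$ vanishes at both ends. Manipulation pays if the crowd withdraws its depth at a rate above $2\rho$ as the deadline approaches. Conditions of this type appear for exogenous depth in [3, 7]. Here the rate is endogenous. For $\phi=0$ it is close to
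$$
\rho\,\frac{N+\kappa\gamma/(2\varrho)}{N-1}
$$
near the deadline, so smaller crowds withdraw faster. Theorem 3.1(i) shows that, above the threshold, the delayed reaction caused by positive slippage creates no further opportunity.

## 5 Proofs for the Response of the Crowd

*Proof of Lemma 2.2.* Put $\omega=k-b-\theta k\beta$ and $\delta=a+\theta k\alpha-\omega$, so that
$$
\sigma=\ell+\theta k\zeta+\delta. \tag{5.1}
$$
From (2.3) we get $(a+\theta k\alpha)'=f-\delta a$ and
$$
\omega'=-\rho\omega+\delta b,\qquad \delta'=f+\rho\omega-\sigma\delta,\qquad \zeta'=\rho(\alpha+2\beta)-\sigma\zeta, \tag{5.2}
$$
with $\omega(0)=0$, $\delta(0)=r$ and $\zeta(0)=1$.

Let $[0,\bar\tau)$ be the maximal interval on which the solution exists and $a,b,\zeta,\delta>0$. On this interval $\alpha,\beta,\omega\ge0$. Hence $\alpha+\beta\le1$, $b\le k$, $\omega\le k$ and $a\le r+f\tau$. Each $v\in\{a,b,\zeta,\delta\}$ satisfies $v'\ge-(\sigma+\rho)v$. If $\bar\tau$ were finite, the solution would stay bounded and these four functions would stay away from zero, contradicting maximality. So $\bar\tau=\infty$. The bound on $\sigma$ follows from (5.1) and $\zeta\le1$. ∎

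*Proof of Proposition 2.3.* Define
$$
(\mathbf Gv)_t=\int_0^te^{-\rho(t-s)}v_s\,ds,\qquad
(\mathbf Dv)_t=v_t+r\int_0^Tv+f\int_t^T\Big(\int_0^sv\Big)ds .
$$
Then $\langle v,\mathbf Gv\rangle=\frac12(\mathbf Gv)_T^2+\rho\|\mathbf Gv\|^2\ge0$ and $\langle v,\mathbf Dv\rangle\ge\|v\|^2$.

The quadratic part of (2.1) in $u^i$ is $-\lambda E^{\hat q}\langle u^i,(\mathbf D+2\theta k\mathbf G)u^i\rangle$, so (2.1) is strictly concave. Write $E_t$ for conditional expectation under $\mathbb P^{\hat q}$. Optimality is equivalent to the first order condition
$$
u^i_t+\frac k\gamma Y_t+\theta kE_t[(\mathbf G^*u^i)_t]
=E_t\Big[rX^i_T+f\int_t^TX^i_s\,ds-\frac{P_T-P_t}{2\lambda}\Big]. \tag{5.3}
$$
For finite $N$, the linear part of this system is given by the bilinear form
$$
\sum_iE^{\hat q}\big\langle v^i,(\mathbf D+\theta k\mathbf G^*)u^i+k\mathbf G\bar u\big\rangle ,
$$
which is bounded and coercive on $\mathcal A^N$. The Lax–Milgram theorem gives a unique equilibrium. The average $\bar u$ solves (5.3) with $(\bar u,\bar X)$ in place of $(u^i,X^i)$. This averaged equation has a unique solution by the same argument, and for $\theta=0$ it characterizes the mean field equilibrium.

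By linearity, $\bar u$ and $Y$ are sums of three parts.

*Part 1: the price $P$ and the initial data, with no outside flow.* Solve the averaged equation in $\mathbb F'$. By independence, the result is also the solution in $\mathbb F$, and its law is the same under every $\mathbb P^q$. Let $\gamma y^\circ$ be its mean distortion.

*Part 2: the flow $\hat q\,dt$, with zero data.* The solution is the deterministic function $u$ with
$$
(\mathbf D+\theta k\mathbf G^*)u=-k\mathbf G(u+\hat q).
$$
Set $\mathbf H\hat q=\mathbf G(u+\hat q)$. Then
$$
\langle\hat q,\mathbf H\hat q\rangle=\langle u+\hat q,\mathbf G(u+\hat q)\rangle+k^{-1}\langle u,(\mathbf D+\theta k\mathbf G^*)u\rangle\ge0 .
$$

*Part 3: the $\mathbb P^{\hat q}$-martingale flow $dM=d\Xi-\hat q\,dt$, with zero data.* Let $(x,y,u)$ solve (2.4) with $dM$ in place of $q\,dt$. Put $z=\alpha x-\beta y$, with coefficients evaluated at $T-t$. By (2.3),
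$$
dz=(\rho z-u)\,dt-\beta\,dM,\qquad
du=(-fx+k\rho y-\theta k\rho z-\ell u)\,dt-b\,dM .
$$
Since $z_T=0$, we have $z_t=E_t[(\mathbf G^*u)_t]$. The process $u+ky+\theta kz$ has drift $-fx$ and terminal value $rx_T$. Hence $u$ solves the averaged equation, with distortion $\gamma y$.

Under $\mathbb P^q$ we have $dM=(q-\hat q)\,dt+\varsigma\,dW$, so $E^q[y]=\mathbf K(q-\hat q)$. Adding the three parts gives (2.5). ∎

## 6 Proofs of Theorem 3.1(i) and Proposition 3.4

Define
$$
n=\frac1a,\qquad m=\frac ba,\qquad \mu=m+\rho n,\qquad g=f+\theta k\rho\alpha,\qquad
\psi=\theta k\rho(1+\beta)-\mu g .
$$
The function $\psi$ is the key quantity. We also use the constants
$$
m_0=m(0)=\frac{\kappa\gamma}{2\varrho},\qquad s_0=\frac{\phi}{\rho\varrho},\qquad
\bar\psi=\theta k\rho-fm_0=k\rho(\theta-s_0).
$$
Note that $\psi(0)\le\bar\psi$. Since $N_*=(2+m_0)/(1+s_0(1+m_0))$,
$$
N\ge N_*\iff(1+m_0)(\theta-s_0)\le1-\theta\iff(1+m_0)\bar\psi\le\rho\ell. \tag{6.1}
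$$

**Lemma 6.1.** *We have*
$$
n'=1+m-(\ell+gn)n,\qquad \mu'=\rho+n\psi,\qquad \psi'=-(\rho+gn)\psi-\rho f(1+\mu). \tag{6.2}
$$
*If $2\le N<\infty$, then also*
$$
m'\le\rho\Big(1+\frac{1+m}{N-1}\Big). \tag{6.3}
$$

*Proof.* The equation for $n$ follows from (2.3) and $\sigma n=1+m$. Likewise,
$$
m'=k\rho(1+\theta\beta)n-\rho m-gnm. \tag{6.4}
$$
Adding $\rho n'$ gives the equation for $\mu$. Since $b-\mu a=-\rho$,
$$
\beta'-\mu\alpha'=-2\rho\beta+\rho\mu\alpha-\rho\zeta=\rho\alpha-\rho(1+\beta-\mu\alpha).
$$
Using $\theta k\rho(1+\beta-\mu\alpha)=\psi+\mu f$, we obtain
$$
\psi'=\theta k\rho(\beta'-\mu\alpha')-\mu'g=\rho(g-f)-\rho(\psi+\mu f)-(\rho+n\psi)g .
$$
This is the last equation in (6.2).

Next, let $\Lambda=bg-\theta k\rho\beta a$. Then $\Lambda(0)=kf\ge0$, and (2.3) gives
$$
\begin{aligned}
\Lambda'&=-(\sigma-\ell)\Lambda+\rho(k-b)g+\theta k\rho^2(2\beta a-\alpha b)\\
&=-(\sigma-\ell+2\rho)\Lambda+\rho(kg+bf).
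\end{aligned}
$$
Thus $\Lambda\ge0$, and (6.4) yields $m'=\rho(kn-m)-n^2\Lambda\le\rho(kn-m)$. Since $\ell n\le\sigma n=1+m$, we have $kn\le\frac N{N-1}(1+m)$. This proves (6.3). ∎

By (6.2), $\psi$ decreases while it is positive, and once it is nonpositive it remains so.

**Lemma 6.2.** *If $N\ge N_*$, then $\Phi\triangleq(1+m)\psi\le\rho\ell$ on $[0,\infty)$.*

*Proof.* If $\bar\psi\le0$, then $\psi\le0$ and the claim holds. Suppose that $\bar\psi>0$. Then $\theta>0$, and $\ell>0$ by (6.1). Hence $2\le N<\infty$. Also $\Phi(0)\le\rho\ell$ by (6.1). It suffices to show that $\Phi'\le0$ wherever $\Phi>\rho\ell$.

At such a point $0<\psi\le\bar\psi\le\theta k\rho$, so $1+m>\ell/(\theta k)=N-1$. By Lemma 6.1,
$$
\Phi'\le m'\psi-\rho\Phi-\rho f
\le\rho\psi\Big(1-\frac{N-2}{N-1}(1+m)\Big)-\rho f
\le\rho\big((3-N)\psi-f\big).
$$
This is nonpositive for $N\ge3$. For $N=2$ we have $\rho\ell=\theta k\rho=\bar\psi+fm_0$. Condition (6.1) then says that $\bar\psi\le f$, so again $\Phi'\le0$. ∎

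We now construct the storage function.

**Lemma 6.3.** *Let $0<T_1\le T$, and suppose that $\Phi\le\rho\ell$ on $[T-T_1,T]$. Then $\int_0^{T_1}q_t(\mathbf Kq)_t\,dt>0$ unless $q=0$ a.e. on $[0,T_1]$.*

*Proof.* On $[T-T_1,T]$ put $\xi=\psi^+/(\rho\ell)$ if $\ell>0$, and $\xi=0$ if $\ell=0$. In both cases $\xi$ is Lipschitz, and the hypothesis and (6.2) give
$$
\psi\le\rho\ell\xi,\qquad \xi'\le-\rho\xi\ \text{ a.e.},\qquad \upsilon\triangleq(1+m)\xi\in[0,1].
$$
Let $h=\mu+\rho\xi n>0$. By (6.2), almost everywhere,
$$
h'=\rho+n\psi+\rho\xi'n+\rho\xi\big(1+m-(\ell+gn)n\big)\le\rho(1+\upsilon)-\rho^2\xi n. \tag{6.5}
$$

Let $(x,y,u)$ solve (2.4). With coefficients evaluated at $T-t$, set
$$
V=\frac{y^2}2+\frac{x^2}{2h},\qquad w=\frac xh,\qquad B=b+\rho .
$$
Then $u=(B+\rho\xi)w-by$. Differentiating $V$ and completing the square, we get
$$
\begin{aligned}
qy-\dot V&=\rho y^2+u(w-y)-\tfrac12h'w^2\\
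&=B\Big(y-w+\frac{\rho(1-\xi)}{2B}w\Big)^2+\frac{w^2}{2}\Big(2\rho-h'-\frac{\rho^2(1-\xi)^2}{2B}\Big).
\end{aligned} \tag{6.6}
$$
Since $0\le\xi\le1$, we have $(1-\xi)^2\le1-\xi=(1-\upsilon)+\xi m$. Together with $\rho/B\le1$ and $m/B\le n$, this gives
$$
\frac{\rho^2(1-\xi)^2}{2B}\le\frac\rho2(1-\upsilon)+\frac{\rho^2}2\xi n .
$$
By (6.5), the last bracket in (6.6) is therefore at least $\frac\rho2(1-\upsilon)+\frac{\rho^2}2\xi n$. This is strictly positive, because $\xi=0$ implies $\upsilon=0$.

Integrate (6.6) over $[0,T_1]$, and use $V_0=0$ and $V_{T_1}\ge0$. We obtain $\int_0^{T_1}qy\,dt\ge0$. Equality forces $w=y=0$ on $[0,T_1]$, and then $q=0$ by (2.4). ∎

*Proof of Theorem 3.1(i).* Apply Lemmas 6.2 and 6.3 with $T_1=T$. ∎

*Proof of Proposition 3.4.* We may assume $T>\tau_*$. If $\psi(\tau)>0$, then $\psi>0$ on $[0,\tau]$. On this interval $(\psi+f)'\le-\rho(\psi+f)$ by (6.2). Hence
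$$
f<\psi(\tau)+f\le(\theta k\rho+f)e^{-\rho\tau},
$$
which means that $\tau<\tau_*$. So $\Phi\le0$ on $[\tau_*,\infty)$, and Lemma 6.3 applies with $T_1=T-\tau_*$. ∎

## 7 Proof of Theorem 3.1(ii)

We let $\lambda\to0$, that is, $k\to\infty$. The constants $m_0$, $s_0$ and $F=f/k$ do not depend on $k$, and $Fm_0=\rho s_0$. In this section all functions are written in the remaining time $\tau$.

### 7.1 Test Strategies and Preliminary Estimates

We prescribe the crowd's inventory and solve for the schedule that produces it. For $x\in C_c^\infty((0,T))$ put
$$
y=\frac xm-\frac{x'}b,\qquad q=\rho y-y'-x'. \tag{7.1}
$$
After reversing time, $(x,y)$ solves (2.4) with this $q$ and with $u=x'$. Integration by parts gives
$$
\int_0^Tq\,d\tau=\rho\int_0^Ty\,d\tau,\qquad
\langle q,\mathbf Kq\rangle=\int_0^T\Big(\rho y^2+\frac{(x')^2}b-\frac{m'}{2m^2}x^2\Big)d\tau. \tag{7.2}
$$

Let $j=a/\sigma=1/(1+m)\in(0,1)$ and $j_0=1/(1+m_0)$. By (2.3),
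$$
\sigma'=k\Gamma-(\sigma-\ell)\sigma,\qquad j'=\frac k\sigma(F+\theta\rho\alpha-\Gamma j), \tag{7.3}
$$
where
$$
\Gamma=F+\rho(1+\theta-\theta\zeta-b/k)\in[0,F+2\rho].
$$
From (2.3) and (5.2) we also get
$$
(\alpha+j\zeta)'=-\rho\alpha+\rho j(\alpha+2\beta)+\zeta j' .
$$
The right-hand side is bounded uniformly in $k$ and $\tau$, because $k\zeta\le\sigma$. Therefore
$$
\alpha=j_0+O(\tau+\zeta), \tag{7.4}
$$
with a constant that does not depend on $k$ or $\tau$.

### 7.2 The Case $2\le N<N_*$

Here $\sigma\ge\ell\ge k/2$. By (7.3), $j'$ is uniformly bounded, so $j=j_0+O(\tau)$. From (5.2) and $\omega\le k$,
$$
\zeta\le e^{-\ell\tau}+\frac{2\rho}\ell,\qquad \delta\le re^{-\ell\tau}+\frac{f+\rho k}\ell .
$$
Let $I=[\tau_1/2,\tau_1]$, where $\tau_1\in(0,T)$ is small. These bounds and (5.1) show that $\zeta\to0$ and $\sigma/k\to1-\theta$ uniformly on $I$.

Insert (7.4) and $b/k=(1-j)\sigma/k$ into (7.3). Uniformly on $I$, as $k\to\infty$,
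$$
j'=\frac{F(1-j_0)-\rho j_0}{1-\theta}+\rho j_0(1-j_0)+O(\tau_1)+o(1).
$$
Since $m'=-j'/j^2$, it follows that
$$
m'=m_1+O(\tau_1)+o(1),\qquad m_1=\frac{\rho(1+m_0)(1-s_0)}{1-\theta}-\rho m_0 .
$$
By (6.1), $N<N_*$ is equivalent to $m_1>2\rho$. We can therefore fix $\tau_1$ and $\varepsilon>0$ such that the following hold on $I$ for all large $k$:

- $m'\ge2\rho+\varepsilon$, and $m'$ is bounded uniformly in $k$;
- $m$ and $b/k$ lie between two positive constants;
- $|b'|=O(k^2)$, by (2.3).

Fix a two-dimensional subspace of $C_c^\infty((\tau_1/2,\tau_1))$. For each $k$, it contains an $x$ with $\|x\|=1$ for which (7.1) is a round trip, since this is one linear condition. These functions are bounded in $C^2$ uniformly in $k$. Hence $y=x/m+O(1/k)$ and $q=O(1)$. As $\lambda=O(1/k)$, formula (7.2) gives
$$
\mathcal C(q)=\kappa\gamma\int_I\Big(\rho-\frac{m'}2\Big)\frac{x^2}{m^2}\,d\tau+O(1/k).
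$$
This is negative for all large $k$.

### 7.3 The Case $1=N<N_*$

Now $\theta=1$, $\ell=0$ and $s_0<1$. The relevant time scale is $k^{-1/2}$. Put $w=\sqrt k\,\tau$, $v=\sqrt k/\sigma$ and $c=\sqrt{F+2\rho}$.

*Step 1: the limiting coefficients.* By (7.3), $dv/dw=1-\Gamma v^2\le1$, and $v(0)\to0$. So $v$ is uniformly bounded on bounded $w$-intervals. Both $\zeta$ and $b/k$ are at most $\sigma/k$, and $v\sigma/k=k^{-1/2}$. On bounded $w$-intervals, (7.3) and (7.4) therefore become
$$
\frac{dv}{dw}=1-c^2v^2+O(k^{-1/2}),\qquad
\frac{dj}{dw}=v\,(F+\rho j_0-c^2j)+O(k^{-1/2}).
$$
By Gronwall's lemma, $(v,j)$ converges in $C^1$ on such intervals to
$$
\hat v(w)=\frac{\tanh(cw)}c,\qquad
\hat\jmath(w)=j_\infty+\frac{j_0-j_\infty}{\cosh(cw)},\qquad\text{where } j_\infty=\frac{F+\rho j_0}{F+2\rho}.
$$
Since $Fm_0<\rho$, we have $0<j_\infty<j_0$. Thus $m$ converges to the strictly increasing bounded function $\hat m=1/\hat\jmath-1$. Also $\sqrt k/b=v/(1-j)$ converges to
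$$
p=\frac{\hat v}{1-\hat\jmath}\le\frac{\min\{w,1/c\}}{1-j_0}. \tag{7.5}
$$
Both limits hold in $C^1$ on bounded intervals.

*Step 2: the limiting cost.* For $\chi\in C_c^\infty((0,\infty))$ and large $k$, take $x(\tau)=\chi(\sqrt k\,\tau)$ in (7.1). Then $y=O(1)$ and $q=O(\sqrt k)$, and both are supported on an interval of length $O(k^{-1/2})$. Hence $\lambda\|q\|^2\to0$. By (7.2), $\int q\,d\tau=O(k^{-1/2})$ and
$$
\langle q,\mathbf Kq\rangle\to Q(\chi)=\int_0^\infty\Big(p\,\chi_w^2-\frac{\hat m_w}{2\hat m^2}\chi^2\Big)dw,
$$
where the subscript denotes the derivative in $w$.

*Step 3: a negative direction.* For small $\varepsilon>0$, let $\chi_\varepsilon$ be the continuous function that

- equals $\log(w/\varepsilon^2)/\log(1/\varepsilon)$ on $[\varepsilon^2,\varepsilon]$,
- equals $1$ on $[\varepsilon,1/\varepsilon]$,
- decreases linearly to $0$ on $[1/\varepsilon,2/\varepsilon]$,

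and vanishes elsewhere. By (7.5), the first term of $Q(\chi_\varepsilon)$ is $O(1/\log(1/\varepsilon)+\varepsilon)$. Therefore
$$
\lim_{\varepsilon\to0}Q(\chi_\varepsilon)=-\frac12\Big(\frac1{m_0}-\frac1{\hat m(\infty)}\Big)<0 .
$$
Mollifying a suitable $\chi_\varepsilon$, we fix $\chi\in C_c^\infty((0,\infty))$ with $Q(\chi)<0$.

*Step 4: closing the position.* Choose $w_0>0$ such that $\chi=0$ on $[0,w_0]$. During the last $w_0/\sqrt k$ units of time, $x$, $y$ and $q$ vanish. On this interval, replace $q$ by the constant rate that makes the whole schedule a round trip. This rate is $O(1)$ by Step 2. Earlier costs are unchanged, and by (3.1) the additional cost is $O(1/k)$.

The resulting round trips satisfy $\mathcal C(q)\to\kappa\gamma\,Q(\chi)<0$. This completes the proof of Theorem 3.1(ii). ∎

## 8 Proof of Theorem 3.5

Put $S^\circ_t=E[P_t]-\kappa\gamma y^\circ_t$. By (2.2) and (2.5),
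$$
J^0(q;\hat q)=\big\langle q,\,S^\circ-\kappa\gamma(\mathbf H-\mathbf K)\hat q\big\rangle-\mathcal C(q).
$$
If $v$ is a price manipulation, then $J^0(\hat q+Rv;\hat q)\to\infty$ as $R\to\infty$, for every $\hat q$. So there is no equilibrium schedule.

Suppose instead that $\mathcal C\ge0$ on $\mathcal Q(0)$. Then $J^0(\cdot\,;\hat q)$ is concave on $\mathcal Q(x^0)$. Hence $\hat q\in\mathcal Q(x^0)$ is an equilibrium schedule if and only if
$$
\big\langle v,\ \kappa\gamma(\mathbf H+\mathbf K^*)\hat q+2\eta\lambda\hat q\big\rangle=\langle v,S^\circ\rangle\qquad\text{for all }v\in\mathcal Q(0). \tag{8.1}
$$
The bilinear form on the left is bounded. It is coercive on $\mathcal Q(0)$, because by Proposition 2.3 its value at $(v,v)$ is
$$
\kappa\gamma\langle v,\mathbf Hv\rangle+\mathcal C(v)+\eta\lambda\|v\|^2\ge\eta\lambda\|v\|^2 .
$$
Write $\hat q=x^0/T+\tilde q$ with $\tilde q\in\mathcal Q(0)$. The Lax–Milgram theorem shows that (8.1) has exactly one solution. The last assertion of the theorem now follows from Theorem 3.1. ∎

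## References

[1] E. Abi Jaber, E. Neuman and M. Voß. Equilibrium in functional stochastic games with mean-field interaction. arXiv:2306.05433.

[2] A. Alfonsi and P. Blanc. Dynamic optimal execution in a mixed-market-impact Hawkes price model. *Finance and Stochastics* 20, 2016.

[3] A. Alfonsi and J. Infante Acevedo. Optimal execution and price manipulations in time-varying limit order books. *Applied Mathematical Finance* 21, 2014.

[4] J. F. Bonart. Diffusive market impact: a consistent microfoundation. arXiv:2610.11691.

[5] S. Campbell and M. Nutz. Optimal execution among $N$ traders with transient price impact. arXiv:2501.09638.

[6] F. Cordoni and F. Lillo. Transient impact from the Nash equilibrium of a permanent market impact game. arXiv:2205.00494.

[7] A. Fruth, T. Schöneborn and M. Urusov. Optimal trade execution and price manipulation in order books with time-varying liquidity. *Mathematical Finance* 24, 2014.

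[8] G. Fu, U. Horst and X. Xia. Portfolio liquidation games with self-exciting order flow. *Mathematical Finance* 32, 2022.

[9] J. Gatheral. No-dynamic-arbitrage and market impact. *Quantitative Finance* 10, 2010.

[10] G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. *Econometrica* 72, 2004.

[11] A. S. Kyle. Continuous auctions and insider trading. *Econometrica* 53, 1985.

[12] J. Leclère and M. Rosenbaum. Mean-field equilibrium of heterogeneous agents under market impact. arXiv:2609.03115.

[13] C. C. Moallemi, B. Park and B. Van Roy. Strategic execution in the presence of an uninformed arbitrageur. *Journal of Financial Markets* 15, 2012.

[14] E. Neuman and M. Voß. Trading with the crowd. *Mathematical Finance* 33, 2023. arXiv:2106.09267.

[15] T. Schöneborn and A. Schied. Liquidation in the face of adversity: stealth vs. sunshine trading, predatory trading vs. liquidity provision. MPRA Paper 5548, 2007.

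[16] E. Strehle. Optimal execution in a multiplayer model of transient price impact. arXiv:1609.00599.

[17] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis* 45, 1972.
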